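\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\bias}{\operatorname{bias}}
\let\hat\widehat
\let\tilde\widetilde

\title{The Sample Complexity of Constrained Inference\\ in General Sparse Likelihood Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Gupta and Kolar test whether a low dimensional parameter lies on the boundary of a cone, in a general likelihood model with $p$ parameters. They assume that the true parameter and its decorrelation vector are $s$-sparse, and they need $n\gg s^6\log^2p$ observations. In linear regression $n\gg s^2\log^2p$ is enough. We determine what their assumptions require. For $\log^7p\le s\le p^{1/3}$ and $n\gtrsim s^2\log p$, testing at the rate $n^{-1/2}$ is possible throughout their class of models if and only if
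\[
n\gtrsim s^{7/2}\log^{3/2}p .
\]
The lower bound holds for all tests. It comes from a model with bounded derivatives of every order, whose Fisher information is the same under the null and under all the alternatives used. The upper bound is attained by a minimum distance refit, for which we do not give an efficient algorithm. When the decorrelation vector has its own sparsity $k$, we find the minimax separation rate up to constants, except in a polylogarithmic window around $k=s^2$, where we find it up to logarithms. We also show that decorrelated tests based on the Lasso can need $s^4\log^2p$ observations however the Dantzig selector is tuned.
\end{abstract}

\section{Introduction}\label{sec:intro}

Inference on one coordinate of a sparse vector takes more data than estimation of the vector. In linear regression with $s$ nonzero coefficients out of $p$, estimation is consistent once $n\gg s\log p$, whereas debiased tests are justified when $n\gg s^2\log^2p$. With unknown design covariance the second condition is known to be sharp. For general likelihood models the available guarantees ask for much more, and it is natural to suspect that the excess comes from the proofs.

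In this paper we study this question in the setting of Yu, Gupta and Kolar \cite{YGK}. The parameter is $\beta=(\alpha,\theta)\in\RR^p$, where $\alpha$ has fixed dimension $d$ and lies in a closed convex cone $C$. Given a linear space $M\subsetneq C$, the problem is to test
\begin{equation}\label{eq:hyp}
H_0:\alpha\in M\qquad\text{versus}\qquad H_A:\alpha\in C\setminus M .
\end{equation}
The score and Hessian have bounded entries, and the entries of the Hessian are Lipschitz in the $\ell_1$ norm. At the true parameter, the Fisher information $H$ has sparse eigenvalues bounded below, and the decorrelation vector $w=H_{\theta\theta}^{-1}H_{\theta\alpha}$ is sparse. An initial estimator with the usual Lasso rates is available. Under these conditions \cite{YGK} derives chi-bar-squared limits when $n\gg s^6\log^2p$.

We show that part of the gap between the exponents $6$ and $2$ can be closed and that the rest cannot. Let $k$ bound the sparsity of $w$, and let $r=s\sqrt{\log p/n}$ be the $\ell_1$ error of the initial estimator. Suppose that $2\le s\le p^{1/3}$ and that $r$ is below a small constant. For a scalar $\alpha\ge0$, the worst-case minimax separation between the two hypotheses has order
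\begin{equation}\label{eq:rate}
\rho_n=\frac1{\sqrt n}+\min\Big\{\sqrt k\,r^3,\ r^2,\ \frac r{\sqrt s}\Big\}.
\end{equation}
This is exact up to constants unless $s^2/\log^7p<k<s^2\log p$, where it is exact up to a factor $\log^2p$. In the case $k=s$ of \cite{YGK}, with $s\ge\log^7p$, there are three regimes:
\begin{center}
\begin{tabular}{ll}
\hline
Sample size & Minimax separation\\ \hline
$s^2\log p\lesssim n\le s^3\log p$ & $\sqrt{s\log p/n}$\\
$s^3\log p\le n\le s^{7/2}\log^{3/2}p$ & $s^{7/2}(\log p/n)^{3/2}$\\
$n\ge s^{7/2}\log^{3/2}p$ & $1/\sqrt n$\\ \hline
\end{tabular}
\end{center}
In the first regime no debiasing improves on the initial estimator. Testing one coordinate is then as hard as estimating the whole vector in $\ell_2$.

The exponent $7/2$ arises as follows. A one-step estimator started at $\beta$, when the truth is $\beta^*$, has bias of order at most $r^2$. Split this bias into a part that is symmetric in $(\beta,\beta^*)$ and a part that is antisymmetric. The symmetric part is a discrepancy between moments, and a refit removes it. The antisymmetric part has order at most $\sqrt k\,r^3$, and our example shows that no procedure can remove it. Setting $\sqrt s\,r^3=n^{-1/2}$ gives $n=s^{7/2}\log^{3/2}p$.

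\subsection{Related Work}

\paragraph{Sufficient sample sizes.}
Debiased inference for linear and generalized linear models was developed in \cite{ZZ,vdG}, and the decorrelated score for general models in \cite{NL}. \cite{JvdG16} allows nondifferentiable losses in generalized linear models when $n\gg s^3\log^2p$, and \cite{JvdG18} studies efficiency bounds for the asymptotic variance. The closest work to ours is \cite{YGK}, whose assumptions we adopt. The chi-bar-squared theory that we use is from \cite{Shapiro}.

\paragraph{Lower bounds.}
The barrier $n^{-1/2}+s\log p/n$ for one coordinate was proved in \cite{Ren} for Gaussian graphical models and in \cite{CG} for linear regression. \cite{JM,BFZ} study the role of the sparsity of the precision matrix, and \cite{JM} shows that the barrier disappears for Gaussian designs with known covariance. \cite{XH} treats general linear functionals. For one coordinate, none of these bounds rules out the parametric rate when $n\gg s^2\log^2p$. Ours rules it out up to $s^{7/2}\log^{3/2}p$, even when the information matrix is known.

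In nonlinear models of growing dimension, \cite{AS} gives an example in which the profile likelihood method needs $n$ to exceed the squared dimension. That result concerns one method. For smooth functionals in Gaussian shift models, \cite{KZ} shows that more smoothness lowers the required sample size. In our setting, bounds on further derivatives do not change the answer.

\paragraph{Tools.}
Hiding small coordinates on a random support is a standard device \cite{IS}. Our refit is a minimum distance estimator in the style of \cite{Yatracos}, and refitting a model to match influence functions is the idea behind targeted maximum likelihood \cite{vdLR}. Chaining with Maurey's empirical method follows \cite{RV}. Our contributions are the example, the use of the symmetric and antisymmetric parts of the bias, and the resulting sharp rate.

\subsection{Organization of the Paper}

Section~\ref{sec:alg} describes the refitted test. Section~\ref{sec:theory} lists the assumptions, states the results and proves them. Section~\ref{sec:conc} concludes. Three lemmas for the upper bound are proved in the supplementary material.

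\section{Algorithm}\label{sec:alg}

A model is a known family of positive densities $\{f_\beta:\beta\in B\}$, where $B\subseteq\RR^p$ is convex with nonempty interior and $\log f_\beta(x)$ is twice continuously differentiable in $\beta$. We write $P_\beta h$ for the mean of $h$ under $f_\beta$. Let $g_\beta=\nabla\log f_\beta$ and $H_\beta=-P_\beta\nabla g_\beta$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Throughout,
\[
\lambda=\sqrt{\log p/n},\qquad r=s\lambda .
\]
It is convenient to let the sample consist of $2n$ independent observations from $f_{\beta^*}$. The first $n$ give the average negative log likelihood $\ell$ and the initial estimator $\hat\beta$. The last $n$ have empirical measure $\Pn$.

Let $\Theta$ be the set of parameters that satisfy the deterministic conditions of Section~\ref{sec:assump}, and let $L$ be the constant there. For $\beta\in\Theta$ and $H=H_\beta$, let $W$ be the sparse solution of $H_{\theta\theta}W=H_{\theta\alpha}$. Define
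\[
\Sigma_\beta=(H_{\alpha\alpha}-H_{\alpha\theta}W)^{-1},\qquad
U_\beta=\begin{pmatrix}I_d\\-W\end{pmatrix}\Sigma_\beta,\qquad
\psi_\beta=U_\beta^\top g_\beta .
\]
Thus $\psi_\beta$ is the efficient influence function for $\alpha$, and $\Sigma_\beta$ is its covariance matrix.

\begin{algorithm}[H]
\caption{Refitted test under a cone constraint}\label{alg}
\medskip
\textbf{Step 1}
\begin{enumerate}
\item[1.1] Form $\mathcal N=\{\beta\in\Theta:\|\beta-\hat\beta\|_1<2Lr\}$. If $\mathcal N$ is empty, set $T_w=0$ and stop.
\item[1.2] Choose $\check\beta=(\check\alpha,\check\theta)\in\mathcal N$ that minimizes, to within $1/n$,
\[
\Delta(\beta)=\sup_{\beta',\beta''\in\mathcal N}\big\|(\Pn-P_\beta)(\psi_{\beta'}-\psi_{\beta''})\big\|_\infty .
\]
\item[1.3] Set $\tilde\alpha=\check\alpha+\Pn\psi_{\check\beta}$ and $\tilde\Sigma=\Sigma_{\check\beta}$.
\end{enumerate}
\textbf{Step 2}
\begin{enumerate}
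\item[2.1] Set $T_w=Q(\sqrt n\,\tilde\alpha,\tilde\Sigma)$, where
\[
Q(y,\Sigma)=\inf_{b\in M}(y-b)^\top\Sigma^{-1}(y-b)-\inf_{b\in C}(y-b)^\top\Sigma^{-1}(y-b).
\]
\item[2.2] Reject at level $\gamma$ if $T_w$ exceeds the $1-\gamma$ quantile of $Q(Y,\tilde\Sigma)$ for $Y\sim N(0,\tilde\Sigma)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The algorithm uses $s$, $k$ and the constants in the assumptions, and Step 1.2 is a nonconvex problem. Its role is to establish what is statistically possible. By Lemma~\ref{lem:lip}, $U_\beta$ is continuous on $\Theta$. All choices can therefore be made measurably from a countable dense subset of $\Theta$.
\end{remark}

\section{Theoretical result}\label{sec:theory}

\subsection{Assumptions}\label{sec:assump}

Fix constants $K\ge d+2$, $0<c_{\min}\le1/8$ and $L\ge L_0$, where $L_0\ge1$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $d,K,c_{\min},L$. In all results we assume that $p$ exceeds an absolute constant and that
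\begin{equation}\label{eq:standing}
2\le s\le p^{1/3},\qquad 1\le k\le p-d,\qquad r\le\frac1{128K}.
\end{equation}
The first condition below concerns the model. The other four concern a parameter value $\beta$.

\paragraph{Smooth Hessian Condition:}
$\|\nabla g_{\beta'}(x)-\nabla g_{\beta''}(x)\|_\infty\le L\|\beta'-\beta''\|_1$ for all $x$ and all $\beta',\beta''\in B$.

\paragraph{Score Condition:}
$P_\beta g_\beta=0$, and $\|g_\beta(x)\|_\infty\le L$ and $\|\nabla g_\beta(x)\|_\infty\le L$ for all $x$.

\paragraph{Sparsity Condition:}
$\|\beta\|_0\le s$, and for $H=H_\beta$ the equation $H_{\theta\theta}W=H_{\theta\alpha}$ has a solution with at most $k$ nonzero rows.

\paragraph{Sparse Eigenvalue Condition:}
$v^\top H_\beta v\ge c_{\min}\|v\|_2^2$ whenever $\|v\|_0\le K(s+k)$.

\paragraph{Estimation Accuracy Condition:}
Under $\beta$, with probability at least $1-1/p$,
\[
\|\hat\beta-\beta\|_1\le Lr,\qquad \|\hat\beta-\beta\|_2\le L\sqrt s\,\lambda,
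\]
and $v^\top\nabla^2\ell(\hat\beta)v\ge c_{\min}\|v\|_2^2$ whenever $\|v\|_0\le Ks$. We call this event $\mathcal E$.

\medskip
All models in this paper satisfy the Smooth Hessian Condition. The set $\Theta$ consists of all $\beta\in B$ that satisfy the Score, Sparsity and Sparse Eigenvalue Conditions. We call $\beta\in\Theta$ \emph{admissible} if it also satisfies the Estimation Accuracy Condition.

\begin{remark}
For $k=s$ these are the conditions of \cite[Section 3.1]{YGK}, regrouped and with explicit constants. The entrywise bounds are written there for $\ell$ and are applied to its summands in the proofs. A bound on $\ell$ that holds for every sample is equivalent to the same bound for one observation. The condition on $\nabla^2\ell(\hat\beta)$ is included so that our examples belong to the class of \cite{YGK}. Our upper bounds do not use it.
\end{remark}

\subsection{Main theorem}

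Take $d=1$, $C=[0,\infty)$ and $M=\{0\}$. For a given model and initial estimator, say that a test \emph{separates at $t$} if it rejects with probability at most $0.05$ at every admissible parameter with $\alpha=0$, and with probability at least $0.95$ at every admissible parameter with $\alpha\ge t$. The test may be any function of the $2n$ observations and may be designed for the model. The minimax separation of the model is the infimum of the $t>0$ at which some test separates. Let $\rho^*=\rho^*(n,p,s,k)$ be its supremum over all models and initial estimators.

\begin{theorem}\label{thm:main}
Under \eqref{eq:standing}, with $\rho_n$ as in \eqref{eq:rate},
\[
\rho_n\lesssim\rho^*\lesssim\rho_n+\frac{\log^2p}{\sqrt n}.
\]
If $k\le s^2/\log^7p$ or $k\ge s^2\log p$, then $\rho^*\asymp\rho_n$. In these two ranges, along sequences with $p\to\infty$, we have $\rho^*=O(n^{-1/2})$ if and only if $n_*=O(n)$, where
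\[
n_*=\min\big\{\sqrt k\,s^3\log^{3/2}p,\ s^4\log^2p\big\}.
\]
In particular $n_*=s^{7/2}\log^{3/2}p$ when $k=s\ge\log^7p$.
\end{theorem}

The choice $k=p-1$ places no restriction on the sparsity of $w$. The proof of Theorem~\ref{thm:main} is given in Section~\ref{sec:proofmain}. It rests on the next two theorems.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d=1$ and assume \eqref{eq:standing}. There are a model and a finite set $\mathcal A\subset B$ with the following properties.
\begin{enumerate}
\item[(a)] With the Lasso as initial estimator, every point of $\{0\}\cup\mathcal A$ is admissible.
\item[(b)] Every point of $\mathcal A$ has $\alpha\gtrsim\min\{\sqrt k\,r^3,\,r^2,\,r/\sqrt s\}$.
\item[(c)] The average power of any test over $\mathcal A$ exceeds its rejection probability at $\beta=0$ by at most $O(p^{-1/10})$.
\item[(d)] $H_\beta$ is the same matrix for all $\beta\in\{0\}\cup\mathcal A$, and its smallest eigenvalue is at least $1/4$.
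\item[(e)] For each $q\ge1$, all partial derivatives of $\log f_\beta(x)$ of order $q$ are bounded by a constant depending only on $q$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:standing}, $k\le s^2$ and $kr^2\le1$. For any fixed $d$, any model and any admissible $\beta^*$, Algorithm~\ref{alg} satisfies
\[
\EE\Big[\big\|\tilde\alpha-\alpha^*-\Pn\psi_{\beta^*}\big\|_\infty 1_{\mathcal E}\Big]
\lesssim\sqrt k\,r^3+\frac{\sqrt k\,r\log^2p}{\sqrt n},
\]
and $\|\tilde\Sigma-\Sigma_{\beta^*}\|_\infty\lesssim\sqrt k\,r$ on $\mathcal E$.
\end{theorem}

Above the threshold we therefore recover the classical limit theory for every cone.

\begin{corollary}\label{cor:chibar}
Consider a sequence of models and admissible parameters satisfying \eqref{eq:standing}, with $p\to\infty$, $k\le s^2/\log^7p$ and $n\gg\sqrt k\,s^3\log^{3/2}p$. Suppose that $\Sigma_{\beta^*}\to\Sigma$ and that $\alpha^*=m_n+h/\sqrt n$ with $m_n\in M$ and $h\in C$. Then
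\[
T_w\overset{d}{\to}Q(Y,\Sigma),\qquad Y\sim N(h,\Sigma).
\]
For $0<\gamma<1/2$, the test has asymptotic Type I error $\gamma$, and its asymptotic power is that of the cone likelihood ratio test based on $Y$.
\end{corollary}

Our last result concerns the decorrelated tests of \cite[Algorithm 1]{YGK}, which estimate $w$ by a Dantzig selector with tolerance $\lambda'$. We run them on $\ell$, with the Wald and score statistics scaled by $n$. Here and in Theorem~\ref{thm:lower}, the Lasso is a minimizer of $\ell(\beta)+A\lambda\|\beta\|_1$ over $B$, for any fixed $A\ge60$.

\begin{proposition}\label{prop:decor}
Let $d=1$, $k\ge s$ and $p\to\infty$, and assume \eqref{eq:standing}. Let $\lambda'\ge0$ be a deterministic sequence with $\sqrt n\,r(r+\lambda')\to\infty$. There are models and admissible parameters with $\alpha^*=0$ for which the decorrelated Wald, score and likelihood ratio statistics based on the Lasso all tend to infinity in probability.
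\end{proposition}

For the tuning $\lambda'\asymp s^2\lambda$ of \cite{YGK}, the hypothesis holds whenever $n=o(s^6\log^2p)$. Their sample size condition thus cannot be weakened for that tuning. For every $\lambda'$, the hypothesis holds whenever $n=o(s^4\log^2p)$. Hence, when $k=s\ge\log^7p$ and $s^{7/2}\log^{3/2}p\ll n\ll s^4\log^2p$, the decorrelated tests can have Type I error tending to one while Algorithm~\ref{alg} is asymptotically exact.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

Both of our examples have the following form. Let $B=\{\beta:\|\beta\|_1\le1/4\}$. Let $\mu_1,\mu_2$ be polynomials in $\beta$ of degree at most two such that
\begin{equation}\label{eq:mu}
\mu_i(0)=0,\qquad \|\nabla\mu_i\|_\infty\le2,\qquad \|\nabla^2\mu_i\|_\infty\le2\quad\text{on }B .
\end{equation}
Put $\eta(\beta)=(\mu_1(\beta),\mu_2(\beta),\theta)\in[-1/2,1/2]^{p+1}$. In the \emph{sign model}, one observation consists of $p+1$ independent signs:
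\[
f_\beta(x)=\prod_{m=1}^{p+1}\frac{1+x_m\sin\eta_m(\beta)}2,\qquad x\in\{-1,1\}^{p+1}.
\]

\begin{lemma}\label{lem:sign}
A sign model satisfies property (e) of Theorem~\ref{thm:lower}, the Smooth Hessian Condition, and the Score Condition at every $\beta\in B$. Its information matrix is
\begin{equation}\label{eq:info}
H_\beta=\operatorname{diag}(0,I_{p-1})+\nabla\mu_1\nabla\mu_1^\top+\nabla\mu_2\nabla\mu_2^\top .
\end{equation}
Suppose that this matrix is at least $I/4$ at $\beta=0$, and that
\begin{equation}\label{eq:small}
\|\eta(\beta^*)\|_\infty\le\lambda,\qquad\|\beta^*\|_1\le r,\qquad\|\beta^*\|_2\le\sqrt s\,\lambda .
\end{equation}
Then the Lasso equals $0$ with probability at least $1-1/p$, and the Estimation Accuracy Condition holds at $\beta^*$.
\end{lemma}

\begin{proof}
A partial derivative of $\log f_\beta$ involves at most three of the $p+1$ factors. The function $\log(1\pm\sin z)$ has bounded derivatives of each order on $[-1/2,1/2]$. With \eqref{eq:mu}, this gives all the derivative bounds. The score has mean zero because the sample space is finite. A sign with mean $\sin z$ has Fisher information $\cos^2z/(1-\sin^2z)=1$ for $z$, which gives \eqref{eq:info}.

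Up to a constant, $\ell(\beta)=\sum_m\phi_m(\eta_m(\beta))$, where $\phi_m(z)=-n^{-1}\sum_{i\le n}\log(1+X_{im}\sin z)$. Write $\bar X_m=n^{-1}\sum_{i\le n}X_{im}$. Differentiation gives
\begin{equation}\label{eq:phi}
\phi_m'(0)=-\bar X_m,\qquad \phi_m''(z)=\frac1n\sum_{i\le n}\frac1{1+X_{im}\sin z}\ge\frac12,\qquad\phi_m''(0)=1 .
\end{equation}
By \eqref{eq:small} and Hoeffding's inequality, $\max_m|\bar X_m|\le4\lambda$ except with probability at most $2(p+1)p^{-9/2}\le1/p$. On this event, convexity of each $\phi_m$ gives
\[
\ell(\beta)-\ell(0)\ge-4\lambda\|\eta(\beta)\|_1\ge-20\lambda\|\beta\|_1 .
\]
So $\hat\beta=0$, and the two error bounds follow from \eqref{eq:small}. Finally, $\nabla^2\ell(0)$ differs from the information matrix at $0$ by $-\bar X_1\nabla^2\mu_1-\bar X_2\nabla^2\mu_2$, whose entries are at most $16\lambda$ in absolute value. For a unit vector $v$ with $\|v\|_0\le Ks$, it follows that $v^\top\nabla^2\ell(0)v\ge1/4-16Kr\ge1/8$.
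\end{proof}

\paragraph{The model.}
Set
\[
k_0=\min\{\lceil k/4\rceil,\lfloor r^{-2}\rfloor\},\qquad
\tau=\frac r8,\qquad
\kappa^2=\min\Big\{1,\frac1{\sqrt{k_0s}\,r^2}\Big\},\qquad
a=\sqrt{k_0}\,\kappa^2\tau^2,
\]
with $\kappa>0$. Since $k_0\tau^2\le1$, we have
\begin{equation}\label{eq:a}
a\le\kappa\tau,\qquad a=\tfrac1{64}\min\{\sqrt{k_0}\,r^2,\ s^{-1/2}\}.
\end{equation}
Let $\nu\in\RR^{p-1}$ be the unit vector whose first $k_0$ entries equal $k_0^{-1/2}$, and let $t=\one^\top\theta$ be the sum of the nuisance parameters. We use the sign model with
\begin{equation}\label{eq:model}
\mu_1(\beta)=\alpha-\nu^\top\theta-at,\qquad \mu_2(\beta)=\kappa\,t(\tau-t).
\end{equation}
These polynomials satisfy \eqref{eq:mu}, so (e) holds.

\paragraph{The information matrix.}
We have $\nabla\mu_1=(1,-\nu-a\one)$ everywhere, and $\nabla\mu_2=(0,\pm\kappa\tau\one)$ when $t\in\{0,\tau\}$. By \eqref{eq:info}, all parameters with $t\in\{0,\tau\}$ share one information matrix $H$. For $v=(v_\alpha,v_\theta)$ and $y=\one^\top v_\theta$,
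\[
v^\top Hv=\|v_\theta\|_2^2+(v_\alpha-\nu^\top v_\theta-ay)^2+(\kappa\tau y)^2 .
\]
Because $\|\nu\|_2=1$ and $a\le\kappa\tau$, the Cauchy--Schwarz inequality gives $v_\alpha^2\le3v^\top Hv$. Hence $H\succeq I/4$.

Now take $u=(2+a\sqrt{k_0},\,\nu)$. Then $\nabla\mu_1^\top u=1$ and $\nabla\mu_2^\top u=\pm\kappa\tau\sqrt{k_0}$, so
\[
Hu=(0,\nu)+(1,-\nu-a\one)+(0,\sqrt{k_0}\,\kappa^2\tau^2\one)=(1,0).
\]
The two dense terms cancel by the choice of $a$. Therefore $w=H_{\theta\theta}^{-1}H_{\theta\alpha}=-\nu/(2+a\sqrt{k_0})$, which has $k_0\le k$ nonzero entries.

\paragraph{The alternatives.}
At least $p/2$ coordinates of $\theta$ lie outside the support of $\nu$. Among them choose $s-1$ disjoint blocks, each of size $N=\lfloor p/(2s)\rfloor\ge p/(4s)$. Put $\epsilon=\tau/(s-1)\le\lambda/4$. Let $\mathcal A$ consist of the points
\[
\beta_S=(a\tau,\ \epsilon\one_S),
\]
where $S$ contains one coordinate from each block.

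At $\beta_S$ we have $t=\tau$ and $\nu^\top\theta=0$. Hence $\mu_1=\mu_2=0$, exactly as at $\beta=0$. The vector $\beta_S$ is $s$-sparse, and it satisfies \eqref{eq:small} by \eqref{eq:a}. Lemma~\ref{lem:sign} and the computation of $H$ now prove (a) and (d). Part (b) holds because
\[
a\tau=\tfrac1{512}\min\{\sqrt{k_0}\,r^3,\ r/\sqrt s\}
\quad\text{and}\quad k_0\ge\tfrac14\min\{k,r^{-2}\}.
\]

\paragraph{Indistinguishability.}
Under $\beta=0$ all signs are fair. The likelihood ratio $\Lambda_S$ of $\beta_S$ against $0$ is the product of the factors $1+X_{im}\sin\epsilon$, over the $2n$ observations and the signs attached to $S$. Thus
\[
\EE_0\Lambda_S\Lambda_{S'}=(1+\sin^2\epsilon)^{2n|S\cap S'|}\le p^{|S\cap S'|/8}.
\]
For independent uniform $S$ and $S'$, the overlap is binomial with parameters $s-1$ and $1/N$. The chi-squared divergence of the uniform mixture over $\mathcal A$ from the null is therefore at most
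\[
\big(1+p^{1/8}/N\big)^{s-1}-1\le\exp(4s^2p^{-7/8})-1\le\exp(4p^{-5/24})-1 .
\]
Total variation is at most half the square root of this quantity. This proves (c). \qed

\begin{remark}
In the model \eqref{eq:model}, the Lasso attains the usual rates at every $s$-sparse $\beta^*\in B$, including those far from zero. Let $\delta=\hat\beta-\beta^*$, $\zeta=\eta(\hat\beta)-\eta(\beta^*)$ and $S=\operatorname{supp}(\beta^*)$. By Hoeffding's inequality, $\max_m|\phi_m'(\eta_m(\beta^*))|\le6\lambda$ with probability at least $1-1/p$. Since $\|\zeta\|_1\le5\|\delta\|_1$, optimality of $\hat\beta$ and \eqref{eq:phi} give
\[
\tfrac14\|\zeta\|_2^2\le\tfrac12A\lambda\big(3\|\delta_S\|_1-\|\delta_{S^c}\|_1\big).
\]
In particular $\|\delta\|_1\le4\sqrt s\|\delta\|_2$. Also $\|\delta\|_2\le3\|\zeta\|_2+a\|\delta\|_1$ by \eqref{eq:model}, so \eqref{eq:a} yields $\|\delta\|_2\le4\|\zeta\|_2$. Hence $\|\delta\|_2\le96A\sqrt s\,\lambda$ and $\|\delta\|_1\le384Ar$.
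\end{remark}

\begin{remark}
As in \cite{YGK,NL}, sparsity of $w$ is an assumption about the true parameter. The example uses this, since $w$ is in general dense when $0<t<\tau$. We do not claim the lower bound for the smaller class of models in which $w$ is sparse at every sparse parameter.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:chibar}}

Write $P=P_{\beta^*}$, $\psi_*=\psi_{\beta^*}$ and $\Theta^*=\{\beta\in\Theta:\|\beta-\beta^*\|_1\le3Lr\}$. Define
\[
\bias(\beta,\beta')=\alpha-\alpha'+P_{\beta'}\psi_\beta,\qquad
Z=\sup_{\beta\in\Theta^*}\|(\Pn-P)(\psi_\beta-\psi_*)\|_\infty .
\]
The first quantity is the bias of the one-step estimator started at $\beta$ when the truth is $\beta'$. We need the following two lemmas.

\begin{lemma}\label{lem:bias}
For $\beta\in\Theta^*$ we have $\|\bias(\beta,\beta^*)\|_\infty\lesssim r^2$ and $P\|\psi_\beta\|_2^2\lesssim1$. If $kr^2\le1$, then also
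\[
\|\bias(\beta,\beta^*)-\bias(\beta^*,\beta)\|_\infty\lesssim\sqrt k\,r^3 .
\]
\end{lemma}

\begin{lemma}\label{lem:emp}
If $k\le s^2$ and $kr^2\le1$, then $\EE Z\lesssim\sqrt k\,r^3+\sqrt k\,r\log^2p/\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\mathcal E$ we have $\beta^*\in\mathcal N\subseteq\Theta^*$. Hence $\Delta(\beta^*)\le2Z$ and $\Delta(\check\beta)\le2Z+1/n$. Since $P_\beta\psi_\beta=0$ for all $\beta\in\Theta$,
\begin{align*}
\bias(\check\beta,\beta^*)+\bias(\beta^*,\check\beta)
&=(P-P_{\check\beta})(\psi_{\check\beta}-\psi_*)\\
&=(\Pn-P_{\check\beta})(\psi_{\check\beta}-\psi_*)-(\Pn-P)(\psi_{\check\beta}-\psi_*).
\end{align*}
The norm of this sum is at most $\Delta(\check\beta)+Z\le3Z+1/n$. Lemma~\ref{lem:bias} bounds the difference of the same two biases. Together they give
\[
\|\bias(\check\beta,\beta^*)\|_\infty\lesssim Z+1/n+\sqrt k\,r^3 .
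\]
By the definition of $\tilde\alpha$,
\[
\tilde\alpha-\alpha^*-\Pn\psi_*=\bias(\check\beta,\beta^*)+(\Pn-P)(\psi_{\check\beta}-\psi_*).
\]
The first claim follows from Lemma~\ref{lem:emp} and $1/n\le r/\sqrt n$. The second follows from Lemma~\ref{lem:lip}, because $\Sigma_\beta$ is the top block of $U_\beta$.
\end{proof}

For later use, put $z_n=\sqrt{nk}\,r^3=\sqrt k\,s^3\log^{3/2}p/n$. If $k\le s^2/\log^7p$, then
\begin{equation}\label{eq:absorb}
(\sqrt k\,r\log^2p)^2=z_n\,\frac{\sqrt k\log^{7/2}p}{s}\le z_n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:chibar}]
Here $z_n\to0$, so $kr^2\to0$ by \eqref{eq:absorb}. Theorem~\ref{thm:upper} and \eqref{eq:absorb} give $\sqrt n(\tilde\alpha-\alpha^*)=\sqrt n\,\Pn\psi_*+o_P(1)$ and $\tilde\Sigma\to\Sigma$ in probability. The limit $\Sigma$ is nonsingular because $\Sigma_{\beta^*}^{-1}\preceq H_{\alpha\alpha}\preceq dLI$. The function $\psi_*$ has mean zero and covariance $\Sigma_{\beta^*}$. By \eqref{eq:u} it is bounded by $O(\sqrt k)=o(\sqrt n)$. Lindeberg's theorem then gives $\sqrt n(\tilde\alpha-m_n)\to N(h,\Sigma)$ in distribution.

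The function $Q$ is continuous, and it is unchanged when an element of $M$ is added to its first argument. This proves the limit of $T_w$. For $h=0$ the limit is a mixture of the laws $\chi_0^2,\dots,\chi_d^2$ \cite{Shapiro}. Its mass at zero is at most $1/2$, since $C\ne M$. Its distribution function is therefore continuous and strictly increasing near the $1-\gamma$ quantile, and the estimated critical value converges to that quantile. The laws of $Y$ for different $h$ are equivalent, so the limit has no atom there for any $h$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\paragraph{Lower bound.}
Theorem~\ref{thm:lower} gives the second term of $\rho_n$. For the first term, consider $\beta=(1/(4\sqrt n),0)$ in the same model. It has $t=0$ and satisfies \eqref{eq:small}, so it is admissible. Its chi-squared divergence from $\beta=0$ is at most $e^{1/8}-1$. The total variation distance is then below $0.2$, so no test separates at $1/(4\sqrt n)$.

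\paragraph{Upper bound.}
Suppose that an estimator $\bar\alpha$ satisfies $\EE[|\bar\alpha-\alpha^*|1_{\mathcal E}]\le\varepsilon$ at all admissible parameters. By Markov's inequality, for $p\ge40$ the test that rejects when $\bar\alpha>40\varepsilon$ separates at $81\varepsilon$. It therefore suffices to exhibit estimators.

The initial estimator has $\varepsilon\lesssim\sqrt s\,\lambda=r/\sqrt s$. Next, choose $\beta^0\in\mathcal N$ using only the first half of the sample, and set $\bar\alpha=\alpha^0+\Pn\psi_{\beta^0}$. Its error is $\bias(\beta^0,\beta^*)+(\Pn-P)\psi_{\beta^0}$. By Lemma~\ref{lem:bias} and independence of the two halves, it has $\varepsilon\lesssim r^2+n^{-1/2}$. Thus
\begin{equation}\label{eq:easy}
\rho^*\lesssim n^{-1/2}+\min\{r^2,\ r/\sqrt s\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $kr^2\ge1$, the right side of \eqref{eq:easy} equals $\rho_n$.
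\item If $kr^2<1$ and $k>s^2$, then $r^2\le r/\sqrt k=n^{-1/2}\sqrt{s^2\log p/k}$. This is at most $\sqrt{\log p/n}$, and it is at most $n^{-1/2}$ when $k\ge s^2\log p$. So \eqref{eq:easy} again suffices.
\item If $kr^2<1$ and $k\le s^2$, Theorem~\ref{thm:upper} shows that $\tilde\alpha$ has
\[
\varepsilon\lesssim n^{-1/2}+\sqrt k\,r^3+\sqrt k\,r\log^2p/\sqrt n .
\]
The last term is at most $\log^2p/\sqrt n$. When $k\le s^2/\log^7p$, it is at most $(1+z_n)/\sqrt n=n^{-1/2}+\sqrt k\,r^3$ by \eqref{eq:absorb}. We take the better of this bound and \eqref{eq:easy}.
\end{itemize}
This proves both upper bounds. The statement about $n_*$ follows from the identity
\[
\sqrt n\,\rho_n=1+\min\Big\{\frac{\sqrt k\,s^3\log^{3/2}p}{n},\ \frac{s^2\log p}{\sqrt n},\ \sqrt{s\log p}\Big\},
\]
in which the last entry tends to infinity. \qed

\subsection{Proof of Proposition \ref{prop:decor}}

Let $c=\min\{\lambda',1/s\}$, $S=\{1,\dots,s\}$ and $t=\one_S^\top\theta$. Use the sign model with $\mu_1=\alpha+ct+t^2$ and $\mu_2=0$. Let $\tau$ be the largest number in $(0,r/8]$ with $c\tau+\tau^2\le\lambda$, and take $\beta^*=(0,(\tau/s)\one_S)$. Then \eqref{eq:small} holds. Since $cr=\min\{\lambda'r,\lambda\}$ and $\sqrt n\,\lambda\to\infty$,
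\[
\sqrt n\,\mu_1(\beta^*)=\sqrt n\min\{\lambda,\ cr/8+r^2/64\}\to\infty .
\]
Consequently $\sqrt n\,\bar X_1\to\infty$ in probability.

At both $0$ and $\beta^*$ we have $\nabla\mu_1=(1,b)$, where $b$ is supported on $S$ and $\|b\|_2\le s^{-1/2}+2\sqrt r\le1$. By \eqref{eq:info}, the information matrix at these points is at least $I/3$, and $w=b/(1+\|b\|_2^2)$ is $s$-sparse. By Lemma~\ref{lem:sign}, $\beta^*$ is admissible. With probability tending to one, $\hat\beta=0$ and $0<\bar X_1\le4\lambda$.

On this event $\|\nabla^2_{\alpha\theta}\ell(0)\|_\infty=c\le\lambda'$, so the Dantzig selector returns $\hat w=0$. The decorrelated likelihood is then $\phi_1(\alpha)$ up to a constant, and the decorrelated score is $\phi_1'(\alpha)$. By \eqref{eq:phi}, the estimated partial information is $1$ and the decorrelated estimator is $\bar X_1$. The minimizer of $\phi_1$ is $\arcsin\bar X_1\in(0,1/4)$. So the Wald and score statistics both equal $n\bar X_1^2$. The likelihood ratio statistic is at least $n\bar X_1^2/2$, because $\phi_1''\ge1/2$. All three diverge. \qed

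\section{Conclusion}\label{sec:conc}

Under the assumptions of \cite{YGK}, with $\log^7p\le s\le p^{1/3}$, the sample size $s^6\log^2p$ can be reduced to $s^{7/2}\log^{3/2}p$ and no further. Bounds on higher derivatives and knowledge of the Fisher information do not lower this threshold. Retuning the Dantzig selector in the Lasso-based decorrelated tests does not reach it.

Two questions remain. We do not know whether the threshold can be attained in polynomial time. We have also not determined the logarithmic factors when $s^2/\log^7p<k<s^2\log p$.

{\small
\begin{thebibliography}{99}

\bibitem{AS} A.~Andresen and V.~Spokoiny. Critical dimension in profile semiparametric estimation. \emph{Electronic Journal of Statistics}, 8(2), 2014.

\bibitem{BFZ} J.~Bradic, J.~Fan, and Y.~Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{The Annals of Statistics}, 50(2), 2022.

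\bibitem{CG} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{The Annals of Statistics}, 45(2), 2017.

\bibitem{IS} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{JvdG16} J.~Jankov\'a and S.~van de Geer. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353, 2016.

\bibitem{JvdG18} J.~Jankov\'a and S.~van de Geer. Semiparametric efficiency bounds for high-dimensional models. \emph{The Annals of Statistics}, 46(5), 2018.

\bibitem{JM} A.~Javanmard and A.~Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. \emph{The Annals of Statistics}, 46(6A), 2018.

\bibitem{KZ} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57(1), 2021.

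\bibitem{NL} Y.~Ning and H.~Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{The Annals of Statistics}, 45(1), 2017.

\bibitem{Ren} Z.~Ren, T.~Sun, C.-H. Zhang, and H.~H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{The Annals of Statistics}, 43(3), 2015.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Communications on Pure and Applied Mathematics}, 61(8), 2008.

\bibitem{Shapiro} A.~Shapiro. Towards a unified theory of inequality constrained testing in multivariate analysis. \emph{International Statistical Review}, 56(1), 1988.

\bibitem{vdG} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{The Annals of Statistics}, 42(3), 2014.

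\bibitem{vdLR} M.~J. van der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{The International Journal of Biostatistics}, 2(1), 2006.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{XH} J.~Xie and D.~Huang. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.

\bibitem{Yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{The Annals of Statistics}, 13(2), 1985.

\bibitem{YGK} M.~Yu, V.~Gupta, and M.~Kolar. Constrained high dimensional statistical inference. arXiv:1911.07319, 2019.

\bibitem{ZZ} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76(1), 2014.

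\end{thebibliography}
}

\appendix
\section{Supplementary material}

Fix $\beta^*\in\Theta$. A subscript $*$ denotes evaluation at $\beta^*$, and $P=P_{\beta^*}$. We begin with three preliminary facts.

\paragraph{Local bounds.}
Let $B^*=\{\beta\in B:\|\beta-\beta^*\|_1\le3Lr\}$, a convex set containing $\Theta^*$. Start from the bounds at $\beta^*$ and integrate the Smooth Hessian Condition along segments. This shows that $\log(f_\beta/f_*)$ and the entries of $g_\beta$ and $\nabla g_\beta$ are bounded and $\ell_1$-Lipschitz on $B^*$, uniformly in $x$, with constants $O(1)$. The same then holds for $f_\beta/f_*$, for its reciprocal and square root, and for products of boundedly many of these functions. In particular we may differentiate $\int f_\beta=1$ twice under the integral, which gives $H_\beta=P_\beta g_\beta g_\beta^\top$.

\paragraph{A distance on parameters.}
Define
\[
G_\beta=(f_\beta/f_*)^{1/2}g_\beta,\qquad D(\beta,\beta')=\big(P\|G_\beta-G_{\beta'}\|_\infty^2\big)^{1/2}.
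\]
Then $H_\beta=PG_\beta G_\beta^\top$. The Jacobian of $G_\beta$ is $(f_\beta/f_*)^{1/2}(\nabla g_\beta+\frac12g_\beta g_\beta^\top)$, whose entries are bounded and Lipschitz. Let $J=J(x)$ be its value at $\beta^*$. On $B^*$ we have
\begin{equation}\label{eq:G}
D(\beta,\beta')\lesssim\|\beta-\beta'\|_1,\qquad \|G_\beta-g_*-J(\beta-\beta^*)\|_\infty\lesssim r^2 .
\end{equation}

\paragraph{The columns of $U_\beta$.}
Let $\beta\in\Theta$. The Sparse Eigenvalue Condition shows that the sparse solution $W$ is unique and that $H_{\alpha\alpha}-H_{\alpha\theta}W\succeq c_{\min}I$. So $U_\beta$ is well defined. Since $d$ is fixed, it suffices to prove each lemma for one coordinate $i\le d$. Let $u_\beta$ be the $i$th column of $U_\beta$. From now on $\psi_\beta=u_\beta^\top g_\beta$ and $\bias$ denote the $i$th coordinates.

By construction $H_\beta u_\beta=e_i$ and $\|u_\beta\|_0\le d+k$. Hence $c_{\min}\|u_\beta\|_2^2\le u_\beta^\top H_\beta u_\beta\le\|u_\beta\|_2$, which gives
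\begin{equation}\label{eq:u}
\|u_\beta\|_2\lesssim1,\qquad\|u_\beta\|_1\lesssim\sqrt k,\qquad P_\beta\psi_\beta^2=u_\beta^\top H_\beta u_\beta\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\beta,\beta'\in\Theta^*$, $v=u_\beta-u_{\beta'}$ and $D=D(\beta,\beta')$. Then
\[
\|v\|_2\lesssim\sqrt k\,D\lesssim\sqrt k\,\|\beta-\beta'\|_1,\qquad\|v\|_1\lesssim kD .
\]
If $kr^2\le1$, then also $\|v^\top g_*\|_{L_2(P)}\lesssim\sqrt k\,D$.
\end{lemma}

\begin{proof}
Put $\sigma^2=v^\top H_{\beta'}v=P(v^\top G_{\beta'})^2$. Since $\|v\|_0\le d+2k$, we have $\|v\|_2\lesssim\sigma$ and $\|v\|_1\lesssim\sqrt k\,\sigma$. From $H_{\beta'}v=(H_{\beta'}-H_\beta)u_\beta$ we obtain
\[
\sigma^2=P\big[(v^\top G_{\beta'})\,(G_{\beta'}-G_\beta)^\top u_\beta\big]+P\big[v^\top(G_{\beta'}-G_\beta)\,(G_\beta^\top u_\beta)\big].
\]
The Cauchy--Schwarz inequality and \eqref{eq:u} give
\[
\sigma^2\le\sigma\|u_\beta\|_1D+\|v\|_1D\,(u_\beta^\top H_\beta u_\beta)^{1/2}\lesssim\sqrt k\,D\sigma .
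\]
So $\sigma\lesssim\sqrt k\,D$, and the first claims follow with \eqref{eq:G}. Finally $G_*=g_*$, so
\[
\|v^\top g_*\|_{L_2(P)}\le\sigma+\|v\|_1D(\beta',\beta^*)\lesssim\sqrt k\,D\,(1+\sqrt k\,r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The bound $P\psi_\beta^2\lesssim1$ follows from \eqref{eq:u} and $f_*\lesssim f_\beta$. Let $\delta=\beta^*-\beta$ and $F(t)=f_{\beta+t\delta}$ for $t\in[0,1]$. Then $F''(t)$ equals $\delta^\top(\nabla g+gg^\top)\delta\,f$ evaluated at $\beta+t\delta$. By the local bounds, pointwise in $x$,
\begin{equation}\label{eq:F}
|F''(t)|\lesssim r^2f_*,\qquad|F''(t)-F''(0)|\lesssim r^3f_* .
\end{equation}
Integrals without limits are over $x$. We have
\[
\int\psi_\beta F(0)=\int\psi_*F(1)=0,\qquad\int\psi_\beta F'(0)=\int\psi_*F'(1)=\delta_i .
\]
Taylor expansion of $F$ from each endpoint therefore gives
\[
\bias(\beta,\beta^*)=\int\psi_\beta\int_0^1(1-t)F''(t)\,dt,\qquad
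\bias(\beta^*,\beta)=\int\psi_*\int_0^1tF''(t)\,dt .
\]
The first expression is $O(r^2)$ by \eqref{eq:F}. Since $\int_0^1(1-2t)\,dt=0$, the difference of the two expressions is
\[
\int(\psi_\beta-\psi_*)\int_0^1(1-t)F''(t)\,dt+\int\psi_*\int_0^1(1-2t)\{F''(t)-F''(0)\}\,dt .
\]
By \eqref{eq:F}, this is $O(r^2P|\psi_\beta-\psi_*|+r^3)$. When $kr^2\le1$, Lemma~\ref{lem:lip} and \eqref{eq:u} give
\[
P|\psi_\beta-\psi_*|\le\|u_\beta\|_1P\|g_\beta-g_*\|_\infty+P|(u_\beta-u_*)^\top g_*|\lesssim\sqrt k\,r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
We use two standard maximal inequalities. For $N\ge2$ functions $h$ with $|h|\le b$ and $Ph^2\le\sigma^2$,
\begin{equation}\label{eq:max}
\EE\max_h|(\Pn-P)h|\lesssim\min\Big\{b\sqrt{\frac{\log N}n},\ \ \sigma\sqrt{\frac{\log N}n}+\frac{b\log N}n\Big\}.
\end{equation}
The first follows from Hoeffding's inequality and the second is \cite[Lemma 19.33]{vdV}. Put $R_\beta=g_\beta-g_*-(\nabla g_*)(\beta-\beta^*)$ and write
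\[
\psi_\beta-\psi_*=\underbrace{(u_\beta-u_*)^\top g_*}_{E_1}+\underbrace{u_\beta^\top(\nabla g_*)(\beta-\beta^*)}_{E_2}+\underbrace{u_\beta^\top R_\beta}_{E_3}.
\]
All suprema below are over $\beta\in\Theta^*$.

\medskip\noindent\emph{Nets for $D$.}
Fix an integer $1\le m\le2k$ and let $\delta=\beta-\beta^*$. There is a random vector with values in $\{0,\pm3Lre_1,\dots,\pm3Lre_p\}$ and mean $\delta$. Let $\bar\xi$ be the average of $m$ independent copies. The entries of $J(x)$ are bounded. Hoeffding's inequality and a union bound over its $p$ rows give, for every $x$,
\[
\EE_{\bar\xi}\|J(x)(\bar\xi-\delta)\|_\infty^2\lesssim r^2\log p/m .
\]
Integrating over $x$ shows that some value of $\bar\xi$ satisfies $P\|J(\bar\xi-\delta)\|_\infty^2\lesssim r^2\log p/m$. Assign one such value to each $\beta\in\Theta^*$. This divides $\Theta^*$ into at most $(2p+1)^m$ classes. By \eqref{eq:G}, each class has $D$-diameter
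\[
\lesssim r\sqrt{\log p/m}+r^2\lesssim r\sqrt{\log p/m},
\]
where we used $r^2\le1/k\le2/m$. Choose one representative from each class.

\medskip\noindent\emph{The term $E_1$.}
Let $j_0$ satisfy $k\le2^{j_0}<2k$. For $0\le j\le j_0$, let $\pi_j\beta$ be the representative of $\beta$ for $m=2^j$, and put $D_j=r\sqrt{\log p/2^j}$. Set $\pi_{-1}\beta=\beta^*$. Then $D(\pi_j\beta,\pi_{j-1}\beta)\lesssim D_j$, and the vector $v=u_{\pi_j\beta}-u_{\pi_{j-1}\beta}$ takes at most $(2p+1)^{2m}$ values. By Lemma~\ref{lem:lip}, $v^\top g_*$ has $L_2(P)$ norm $O(\sqrt k\,D_j)$ and supremum norm $O(kD_j)$. By \eqref{eq:max}, the expected maximum of $|(\Pn-P)v^\top g_*|$ at level $j$ is
\[
\lesssim\sqrt k\,D_j\sqrt m\,\lambda+kD_jm\lambda^2=\frac{\sqrt k\,r\log p}{\sqrt n}\big(1+\sqrt{km}\,\lambda\big).
\]
Since $k\le s^2$, we have $\sqrt{km}\,\lambda\le\sqrt2\,k\lambda\le\sqrt{2k}\,r\le\sqrt2$. What remains after the last level contributes at most
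\[
\sup\|u_\beta-u_{\pi_{j_0}\beta}\|_1\cdot\EE\|(\Pn-P)g_*\|_\infty\lesssim kD_{j_0}\lambda\le\frac{\sqrt k\,r\log p}{\sqrt n}.
\]
There are $O(\log p)$ levels, so $\EE\sup|(\Pn-P)E_1|\lesssim\sqrt k\,r\log^2p/\sqrt n$.

\medskip\noindent\emph{The term $E_2$.}
Apply \eqref{eq:max} to the $p^2$ entries of $\nabla g_*$. With \eqref{eq:u}, this gives $\EE\sup|(\Pn-P)E_2|\lesssim\sqrt k\,r\lambda$.

\medskip\noindent\emph{The term $E_3$.}
The Smooth Hessian Condition gives, on $B^*$,
\[
\|R_\beta\|_\infty\lesssim r^2,\qquad\|R_\beta-R_{\beta'}\|_\infty\lesssim r\|\beta-\beta'\|_1 .
\]
The set $\Theta^*$ consists of $s$-sparse vectors and has $\ell_1$-diameter at most $6Ls\lambda$. By a volume bound on each support, it has an $\ell_1$-net of radius $\lambda$ with at most $\binom ps(1+12Ls)^s$ points. The logarithm of this number is $O(s\log p)$. Applying \eqref{eq:max} to all coordinates of $R_\beta$ at all points of the net gives
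\[
\EE\sup\|(\Pn-P)R_\beta\|_\infty\lesssim r^2\sqrt s\,\lambda+r\lambda\le r^3+r\lambda .
\]
By \eqref{eq:u}, $\EE\sup|(\Pn-P)E_3|\lesssim\sqrt k\,(r^3+r\lambda)$. Adding the three bounds proves the lemma.
\end{proof}

\end{document}
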